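# AnchorCCA: Constant-Round Federated CCA for Data of Low Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical correlation analysis (CCA) on data held by many clients is usually computed by repeated covariance products, each costing a communication round. FedCCA (Luo et al., 2026) reaches principal angle $\varsigma$ in $O(\gamma^{-1}\log(1/\varsigma))$ iterations, where $\gamma$ is the relative eigengap. Accelerated solvers reduce $\gamma^{-1}$ to $\gamma^{-1/2}$. We introduce **AnchorCCA**, which repeatedly solves CCA on a random sketch that is exact on the current iterate. For $d$ features, $k$ components and effective dimension $\nu$, suppose that $\nu/\gamma\le(dk)^{1/2-c}$ for a fixed $c>0$. Then AnchorCCA needs $O(1+\log(1/\varsigma)/\log d)$ rounds of $O(dk)$ numbers per client, for any condition number and any partition of the records. Inverse-polynomial accuracy therefore takes a constant number of rounds. With $O(d\nu)$ numbers per round, the gap enters only logarithmically on every instance. A lower bound for arbitrary randomized protocols shows that the trade-off between rounds and bandwidth is optimal over a wide range of parameters.

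## 1 INTRODUCTION

CCA finds the most correlated linear features of two views of the same records. In horizontal federated learning, the records are divided among $M$ clients who communicate with a server. The main costs are the number of rounds and the size of the messages.

Let the views be $X\in\mathbb R^{d_x\times n}$ and $Y\in\mathbb R^{d_y\times n}$, and put $d=d_x+d_y$. For ridge parameters $r_x,r_y>0$, define
$$C_{xy}=\tfrac1nXY^\top,\qquad C_{xx}=\tfrac1nXX^\top+r_xI,\qquad C_{yy}=\tfrac1nYY^\top+r_yI.$$
The top-$k$ problem is
$$\max_{\Phi,\Psi}\ \operatorname{tr}(\Phi^\top C_{xy}\Psi)\quad\text{subject to}\quad\Phi^\top C_{xx}\Phi=\Psi^\top C_{yy}\Psi=I_k.\tag{1}$$
Write $\sigma_1\ge\sigma_2\ge\cdots$ for the canonical correlations, and let $\gamma=1-\sigma_{k+1}^2/\sigma_k^2$.

Luo et al. (2026) solve (1) by an alternating power iteration with truncated von Neumann series in place of inverses. Their Theorem 1 gives $O(\gamma^{-1}\log(1/(\varsigma\cos\theta_0)))$ iterations from initial angle $\theta_0$. Each iteration takes a number of rounds proportional to the series order.

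Our starting point is that a message large enough for a $d\times k$ iterate can also carry a $\sqrt{dk}\times\sqrt{dk}$ sketch of the covariances. One such sketch gives only a coarse answer. If the sketch is made exact on the current iterate, however, its error becomes proportional to the error of that iterate. Each iteration can then gain a power of $d$.

We make three contributions.

- **Anchored sketches**: *a globally convergent iteration for CCA.* Its contraction factor depends on neither the condition number, the ratio $\sigma_1/\sigma_k$, nor the starting point (Proposition 1).
- **AnchorCCA**: *a constant-round federated protocol.* At low effective dimension it reaches inverse-polynomial accuracy with $O(dk)$ numbers per client in total, which is the size of the answer (Theorem 1).
- **Round optimality**: *a lower bound for arbitrary messages.* Over a wide range, the optimal number of rounds with $\beta$-bit messages is $\Theta(\log(1/\varsigma)/\log(\beta/\nu^2))$ (Theorem 2 and Corollary 2).

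## 2 RELATED WORK

**CCA solvers.** For condition number $\kappa$, inexact power iteration uses $\tilde O(\sqrt\kappa/\gamma)$ block products (Ge et al., 2016). Shift-and-invert and momentum methods reduce the work to that of $\tilde O(\sqrt{\kappa/\gamma})$ block products (Allen-Zhu and Li, 2017; Mai and Johansson, 2019; Xu and Li, 2021). Aguié et al. (2026) weaken the noise conditions needed for acceleration. For methods that only multiply by vectors, the factor $\gamma^{-1/2}\log d$ is necessary in the worst case already for PCA (Simchowitz et al., 2018). Our protocol uses bilinear measurements and exploits spectral decay, so that bound does not apply.

**Distributed and sketched methods.** Chen and Zhu (2024) precondition distributed CCA with one client's covariance, which requires large, identically distributed local samples. Boutsidis et al. (2016) solve distributed PCA by sketching both sides of a matrix and lifting the small solution. They use $O(Mdk)+M\,\mathrm{poly}(k/\epsilon)$ words for Frobenius error ratio $1+\epsilon$. We follow their sketch, solve and lift pattern, but our cost is logarithmic in the accuracy.

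For ridge regression, iterating a feature sketch is known to give linear convergence (Zhang et al., 2013; Wang et al., 2017), at a rate set by the effective dimension (Chowdhury et al., 2018). These works essentially cover the case $d_y=1$ of our upper bound, and our approximate inverse comes from them. Making an approximate matrix exact on the current subspace is the idea of the SPAM eigensolver (Shepard et al., 2001; Brandts and Reis da Silva, 2015). Sketch sizes governed by stable rank appear in Cohen et al. (2016).

**Communication lower bounds.** Our lower bound adapts the pointer-chasing argument of Nisan and Wigderson (1993) to Gaussian matrices. Arjevani and Shamir (2015) split a quadratic chain between two machines to bound a structured class of algorithms. Dagan et al. (2019) prove quadratic bounds on total communication for linear problems.

**Our contribution.** The new step is a contraction analysis for the nonconvex problem (1), with both whitening matrices and the cross-covariance sketched together. To our knowledge, it gives the first constant-round guarantee for inverse-polynomial accuracy with $O(dk)$ communication on arbitrarily partitioned data that allows polynomially small gaps.

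## 3 PRELIMINARIES

Dividing $X$ by $\sqrt{nr_x}$ and $Y$ by $\sqrt{nr_y}$, and rescaling the covariances accordingly, preserves the canonical correlations, subspaces and angles. We may therefore write
$$C_{xx}=I+XX^\top,\qquad C_{yy}=I+YY^\top,\qquad C_{xy}=XY^\top.$$
Let $\kappa=\max\{\|C_{xx}\|,\|C_{yy}\|\}$, where $\|\cdot\|$ is the spectral norm. Split the whitened cross-covariance into its top $k$ singular triples and the remainder:
$$C=C_{xx}^{-1/2}C_{xy}C_{yy}^{-1/2}=U\Sigma V^\top+C_\perp.$$
Then $\Phi_*=C_{xx}^{-1/2}U$ and $\Psi_*=C_{yy}^{-1/2}V$ solve (1). We assume $\sigma_k>\sigma_{k+1}$, and set $\sigma_i=0$ beyond the rank of $C$. For $p\ge k$, let $\gamma_p=1-\sigma_{p+1}^2/\sigma_k^2$. The symbol $\lesssim$ hides absolute constants.

**Effective dimension.** Throughout, $\nu$ is any upper bound on
$$\nu_*=\operatorname{tr}(I-C_{xx}^{-1})+\operatorname{tr}(I-C_{yy}^{-1})+k+\sum_{i>k}\frac{\sigma_i^2}{\sigma_k^2}.$$
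The two traces are the ridge degrees of freedom of the views. The normalization under which Luo et al. prove their theorem (their Appendix D) gives $\operatorname{tr}(XX^\top),\operatorname{tr}(YY^\top)<1$. In their setting, the two traces thus sum to less than $2$, and $\kappa<2$.

**Error measures.** For a matrix $H$ and a subspace $\mathcal V$ with orthogonal projector $P_{\mathcal V}$, let $\operatorname{dist}(H,\mathcal V)=\|(I-P_{\mathcal V})H\|$. The principal angle $\theta$ of an output $(\Phi,\Psi)$ is the one used by Luo et al.:
$$\sin\theta=\max\{\operatorname{dist}(U,\operatorname{range}C_{xx}^{1/2}\Phi),\ \operatorname{dist}(V,\operatorname{range}C_{yy}^{1/2}\Psi)\}.$$
Our iterates are pairs of subspaces $\mathcal W=(\mathcal W_x,\mathcal W_y)$, whose Euclidean error is
$$\varepsilon(\mathcal W)=\max\{\operatorname{dist}(\Phi_*,\mathcal W_x),\ \operatorname{dist}(\Psi_*,\mathcal W_y)\}\le1.$$

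**Communication model.** Client $i$ holds an arbitrary block of columns $(X_i,Y_i)$. In a round, the server broadcasts and all clients reply simultaneously. Random matrices come from shared randomness, and local arithmetic is exact.

## 4 METHOD

### 4.1 Anchored sketches

Consider the view $X$ and write $B=C_{xx}$. Let $W$ be an orthonormal basis of $\mathcal W_x$, let $P_\perp=I-WW^\top$, and let $G\in\mathbb R^{m\times d_x}$ have independent $\mathcal N(0,1/m)$ entries. The *sketch of size $m$ anchored at $\mathcal W_x$* is the matrix $S$ in
$$S=\begin{bmatrix}W^\top\\GP_\perp\end{bmatrix},\qquad\hat B=I+SXX^\top S^\top,\qquad K=I-XX^\top S^\top\hat B^{-1}S.\tag{2}$$
Here $\hat B$ is the regularized covariance of $SX$, and $K$ serves as an approximate inverse of $B$. The definitions for $Y$ are the same.

**Algorithm 1 (AnchorCCA).**

*Input:* block size $p\ge k$, sketch sizes $m,m'\ge p$, iteration count $t$, and a pair $\mathcal W$ of subspaces of dimension at most $p$. By default both are $\{0\}$.

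Perform Steps 1 and 2 a total of $t$ times, then perform Step 3.

1. **Sketch and solve.** Draw independent sketches $S_x,S_y$ of size $m$ anchored at $\mathcal W$. Find the top $p$ canonical vectors $(\hat\Phi,\hat\Psi)$ of $(S_xX,S_yY)$.
2. **Lift.** Draw fresh sketches of size $m'$ with the same anchors, and let $K_x',K_y'$ be their approximate inverses. Set
$$\mathcal W_x\leftarrow\operatorname{range}(K_x'C_{xy}S_y^\top\hat\Psi),\qquad\mathcal W_y\leftarrow\operatorname{range}(K_y'C_{xy}^\top S_x^\top\hat\Phi).$$
3. **Extract.** Run Step 1 once more. Return the solution of (1) with columns restricted to
$$\mathcal U_x=\mathcal W_x+\operatorname{range}(S_x^\top\hat\Phi),\qquad\mathcal U_y=\mathcal W_y+\operatorname{range}(S_y^\top\hat\Psi).$$

**Complexity.** In the *direct version*, $m'=m$, and Step 1 takes one round in which the clients upload their sketched covariances. Step 2 takes two rounds. The first collects the products with $C_{xy}$ and $C_{xy}^\top$, together with the fresh matrices $\hat B$. The second applies the factor $XX^\top$ in (2) and its counterpart for $Y$. The restricted problem in Step 3 takes one further round.

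The total is $3t+2$ rounds of $O(dp+m^2)$ numbers per client. The server needs only sums of the clients' replies.

**Proposition 1.** *There is an absolute constant $c_1$ with the following property. Suppose that $\rho:=c_1\gamma_p^{-1}\sqrt{\nu/m}\le1/2$. With probability $1-O((t+1)e^{-\nu})$, the direct version started at $\mathcal W$ achieves*
$$\sin\theta\lesssim\frac{\min\{\sqrt\kappa,\,1+d/m\}}{\gamma}\,\rho^t\,\varepsilon(\mathcal W).$$

### 4.2 AnchorCCA under a bandwidth limit

With $p=k$, the direct version needs messages of size $m^2\gtrsim\nu^2/\gamma^4$. There are two ways to reduce this dependence on the gap.

**Wide blocks.** For $p=\lceil2\nu\rceil$, the inequality $(p+1-k)\sigma_{p+1}^2\le(\nu-k)\sigma_k^2$ gives
$$\gamma_p\ge\tfrac12.\tag{3}$$
The contraction factor then does not involve $\gamma$.

**Nesting.** The sketched data form another federated CCA instance, so its covariances need not be uploaded. The *nested version* keeps $p=k$ and carries out Step 1 approximately. It does so by running four iterations of the direct version, with wide blocks, on the sketched data.

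**Theorem 1 (Convergence).** *Let $\varsigma\in(0,1/2]$ and $\chi=\min\{\sqrt\kappa,d\}$. Suppose that the bandwidth $b$ and the number $Q$ satisfy either*

*(i) $b\ge dk$ and $Q=b\gamma^2/\nu^2$, or*

*(ii) $b\ge d\nu$ and $Q=b/\nu^2$.*

*If $Q$ exceeds an absolute constant, AnchorCCA can be run with $O(b)$ numbers per client per round so that $\tan\theta\le\varsigma$ after*
$$T=O\!\left(1+\frac{\log(\chi/(\gamma\varsigma))}{\log Q}\right)$$
*rounds, with probability $1-O(Te^{-\nu})$.*

Increasing $\nu$ by $O(\log(T/\delta))$ makes the failure probability at most $\delta$. Case (ii) covers every instance with $b=d\nu$, unless $d=O(\nu)$. In that remaining case the full covariances fit in one message.

**Corollary 1.** *Fix $c>0$. If $\nu/\gamma\le(dk)^{1/2-c}$, then $O_c(1+\log(1/\varsigma)/\log d)$ rounds of $O_c(dk)$ numbers per client suffice. For $\varsigma\ge d^{-O(1)}$, the number of rounds is constant.*

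Indeed, case (i) with $b=dk$ has $Q\ge d^{2c}$ and $\chi/\gamma\le d^2$. If $d$ is bounded in terms of $c$, the clients send their full covariances.

### 4.3 Optimality of the round count

We now allow arbitrary local computation and arbitrary messages. Put $\Lambda=\log(1/\varsigma)$.

**Theorem 2 (Round lower bound).** *Let $\varsigma\le1/50$, $\nu\ge3k$, $d_y\ge k$ and $d_x\ge16\Lambda^2\sqrt\beta+k$. Consider a randomized $T$-round protocol in which two clients each send $\beta\ge1$ bits per round. Suppose it achieves $\sin\theta\le\varsigma$ with probability at least $2/3$ on every instance with $\nu_*\le\nu$, $\kappa\le3$, $\gamma=1$ and $\sigma_k\ge1/(66d_x)$. Then*
$$T+1\gtrsim\frac{\Lambda}{\log(2+\Lambda^2\sqrt\beta/\nu)}.$$

The direct version tolerates rounded messages (Appendix C), so the two bounds can be compared in bits.

**Corollary 2 (Optimal trade-off).** *Let $c_2$ be a sufficiently large absolute constant, and let $\varsigma$ be sufficiently small. Assume $d_x=d_y$, $d\le1/\varsigma$, $2\le M\le1/\varsigma$, $\nu\ge3k$, and*
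$$c_2(dk\Lambda+\nu^2\Lambda^6)\le\beta\le d^2/(c_2\Lambda^4).$$
*Consider the instances with $\nu_*\le\nu$, $\gamma\ge(\nu^2/\beta)^{1/16}$ and $\kappa,\sigma_k^{-1}\le\varsigma^{-3}$. The least number of rounds in which a protocol with $\beta$-bit messages achieves $\sin\theta\le\varsigma$ with probability $2/3$ on each of them is*
$$\Theta\!\left(\frac{\log(1/\varsigma)}{\log(\beta/\nu^2)}\right).$$

## 5 COMPARISON

Table 1 compares the guarantees. Its last two rows take $\nu$ to be at least a sufficiently large constant.

**Table 1:** Cost of reaching $\varsigma=d^{-\Theta(1)}$ when $\gamma\ge d^{-O(1)}$. Client $i$ has $n_i$ records, and $c>0$ is fixed.

| Method | Condition | Numbers per client per round | Rounds |
|---|---|---|---|
| FedCCA | normalized data, $\cos\theta_0\ge d^{-O(1)}$ | $O((n_i+d)k)$ | $O(\gamma^{-1}\log d)$ times the series order |
| Accelerated block products | none | $O(dk)$ | $\tilde O(\sqrt{\kappa/\gamma})$ |
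| Theorem 1(i) | $\nu/\gamma\le(dk)^{1/2-c}$ | $O(dk)$ | $O(1)$ |
| Theorem 1(ii) | $\nu\le d^{1-c}$ | $O(d\nu)$ | $O(1)$ |

For example, take normalized data with $k=1$, $\nu=d^{1/5}$ and $\gamma=d^{-1/4}$. The FedCCA bound is $\tilde O(d^{1/4})$ rounds, and the accelerated bound is $\tilde O(d^{1/8})$. AnchorCCA uses $O(1)$ rounds of $O(d)$ numbers.

## 6 CONCLUSION

Anchoring a sketch at the current iterate lets each iteration of federated CCA reduce the error by a power of the bandwidth. At low effective dimension, this replaces a round count polynomial in $1/\gamma$ by $O(1+\log(1/\varsigma)/\log d)$. In the range of Corollary 2, no protocol improves on our round count by more than a constant factor.

**Limitations.** The guarantee at bandwidth $O(dk)$ requires $\nu/\gamma$ to be below a constant multiple of $\sqrt{dk}$. We do not show that the dependence on $\gamma$ in this condition is necessary. Dense sketches cost the clients more arithmetic per round than covariance products do. Setting the parameters requires an upper bound on $\nu_*$ and a lower bound on $\gamma$. We make no differential privacy claim and report no experiments.

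## References

Aguié, P., Even, M., and Massoulié, L. (2026). Improved analysis of the accelerated noisy power method with applications to decentralized PCA. *arXiv:2602.03682*.

Allen-Zhu, Z. and Li, Y. (2017). Doubly accelerated methods for faster CCA and generalized eigendecomposition. *ICML*.

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.

Boutsidis, C., Woodruff, D. P., and Zhong, P. (2016). Optimal principal component analysis in distributed and streaming models. *STOC*.

Brandts, J. H. and Reis da Silva, R. (2015). On the subspace projected approximate matrix method. *Applications of Mathematics*, 60(4):421–452.

Chen, C. and Zhu, L. (2024). Distributed estimation and gap-free analysis of canonical correlations. *arXiv:2412.17792*.

Chowdhury, A., Yang, J., and Drineas, P. (2018). An iterative, sketching-based framework for ridge regression. *ICML*.

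Cohen, M. B., Nelson, J., and Woodruff, D. P. (2016). Optimal approximate matrix product in terms of stable rank. *ICALP*.

Dagan, Y., Kur, G., and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.

Ge, R., Jin, C., Kakade, S. M., Netrapalli, P., and Sidford, A. (2016). Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. *ICML*.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1). Numbering as in arXiv:1405.2468.

Luo, Z., Chong, K. F. E., Wei, P., Chen, C., Zhao, P., Han, R., Zhou, C., Wang, Y., and Xu, Z. (2026). FedCCA: Federated canonical correlation analysis. *AISTATS*.

Mai, V. V. and Johansson, M. (2019). Noisy accelerated power method for eigenproblems with applications. *arXiv:1903.08742*.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1).

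Shepard, R., Wagner, A. F., Tilson, J. L., and Minkoff, M. (2001). The subspace projected approximate matrix (SPAM) modification of the Davidson method. *Journal of Computational Physics*, 172.

Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

Wang, J., Lee, J. D., Mahdavi, M., Kolar, M., and Srebro, N. (2017). Sketching meets random projection in the dual: A provable recovery algorithm for big and high-dimensional data. *AISTATS*.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT*, 12.

Xu, Z. and Li, P. (2021). On the faster alternating least-squares for CCA. *AISTATS*.

Zhang, L., Mahdavi, M., Jin, R., Yang, T., and Zhu, S. (2013). Recovering the optimal solution by dual random projection. *COLT*.

# Supplementary Materials

## A ANALYSIS OF ONE ANCHORED SKETCH

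Put $\eta=\sqrt{\nu/m}$, and assume that $\eta$ is below a small absolute constant. Call a matrix $A$ *light* if $\|A\|\lesssim1$ and $\|A\|_F^2\lesssim\nu$.

For a light matrix $N$ independent of $G$, with probability $1-O(e^{-\nu})$,
$$\|N^\top(G^\top G-I)N\|\lesssim\eta,\qquad\|GN\|_F^2\lesssim\nu,\qquad\|G\|^2\lesssim1+d/m.\tag{4}$$

The first bound follows from Corollary 2 of Koltchinskii and Lounici (2017). Take $m$ independent $\mathcal N(0,\Gamma)$ vectors, and let $r=\operatorname{tr}\Gamma/\|\Gamma\|$ and $s\ge1$. That result bounds the spectral error of their sample covariance by
$$O\big(\|\Gamma\|\max\{\sqrt{r/m},\,r/m,\,\sqrt{s/m},\,s/m\}\big)$$
with probability at least $1-e^{-s}$. We apply it with $\Gamma=N^\top N$ and $s=\nu$. The other two bounds follow from Gaussian concentration, since $\mathbb E\|GN\|_F\le\|N\|_F$ and $\mathbb E\|G\|\le1+\sqrt{d/m}$.

With the notation of (2), define
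$$R=\hat B^{-1/2}SB^{1/2},\qquad L=KB^{1/2},\qquad H=(R^\top R-I)U.$$
The matrix $R$ is the sketch in whitened coordinates.

**Lemma 1.** *Let $\|P_\perp\Phi_*\|\le\varepsilon$, and let $A$ be light and independent of $G$. With probability $1-O(e^{-\nu})$:*

*(a) $\|A^\top(R^\top R-I)A\|\lesssim\eta$, $\ \|RA\|_F^2\lesssim\nu$, and $\|A^\top H\|\lesssim\eta\varepsilon$.*

*(b) $\|LA\|\lesssim1$ and $\|LU-\Phi_*\|\lesssim\eta\varepsilon$.*

*(c) $\|R\|^2\lesssim1+d/m$ and $\|H\|\lesssim(1+d/m)\varepsilon$.*

*(d) $\operatorname{tr}(I-\hat B^{-1})\lesssim\nu$ and $\operatorname{dist}(\hat B^{-1/2}RU,\,S\mathcal W_x)\lesssim\varepsilon$.*

*Proof.* **(i) Identities.** Set
$$E=S^\top S-I=P_\perp(G^\top G-I)P_\perp,\qquad Z=(I-B^{-1})^{1/2}.$$
The matrix $Z$ is light. Also $I+ZEZ\succ0$, because $E\succeq-I$ and $\|Z\|<1$. The Woodbury identity gives
$$K=(I+XX^\top S^\top S)^{-1}=(I+Z^2E)^{-1}B^{-1}.$$
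A second application gives
$$L=\big[I-Z(I+ZEZ)^{-1}ZE\big]B^{-1/2}.\tag{5}$$
From (2) we have $SK=\hat B^{-1}S$. Hence $SL=\hat B^{-1/2}R$ and $R^\top R=B^{1/2}(I+E)L$. Since $(I+Z^2E)L=B^{-1/2}$ and $I-Z^2=B^{-1}$,
$$R^\top R-I=B^{-1/2}EL=B^{-1/2}\big[E-EZ(I+ZEZ)^{-1}ZE\big]B^{-1/2}\preceq B^{-1/2}EB^{-1/2}.\tag{6}$$

**(ii) Concentration.** Write $P_\perp\Phi_*=\Omega\Gamma$, where $\Omega$ is an orthonormal basis of its range and $\|\Gamma\|\le\varepsilon$. The matrix $\Omega$ has at most $k\le\nu$ columns, and $E\Phi_*=E\Omega\Gamma$.

Apply (4) to $N=P_\perp[Z,\ B^{-1/2}A,\ \Omega]$. For all $N_1,N_2\in\{Z,B^{-1/2}A,\Omega\}$ we obtain
$$\|N_1^\top EN_2\|\lesssim\eta,\qquad\|GP_\perp N_1\|\lesssim1,\qquad\|GP_\perp N_1\|_F^2\lesssim\nu.$$
In particular, $\|(I+ZEZ)^{-1}\|\le2$.

Substitution in (5) proves (b). Substitution in (6) proves the first and third bounds of (a). The inequality in (6) gives $\|RA\|_F^2\le\|A\|_F^2+\|GP_\perp B^{-1/2}A\|_F^2\lesssim\nu$.

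Part (c) also follows from (6), using $\|E\|\lesssim1+d/m$, $E=EP_\perp$ and $\|P_\perp LU\|\lesssim\varepsilon$.

**(iii) The sketched covariance.** The spectral part of $XX^\top$ with eigenvalues above $1$ has rank at most $2\operatorname{tr}Z^2\le2\nu$. The remaining part is at most $2Z^2$. By Weyl's inequality,
$$\operatorname{tr}(I-\hat B^{-1})\le2\nu+2\|SZ\|_F^2\lesssim\nu.$$
Finally, $S\mathcal W_x$ is spanned by the first $\dim\mathcal W_x$ coordinate vectors. The distance in (d) therefore equals $\|GP_\perp LU\|$. By (5), this is at most $\|G\Omega\|\varepsilon+O(\eta\varepsilon)\|GP_\perp Z\|\lesssim\varepsilon$. □

## B PROOF OF CONVERGENCE

### B.1 The sketched problem

Consider one execution of Step 1, conditionally on the past. Put $\varepsilon=\varepsilon(\mathcal W)$ and $\lambda=\sigma_k$. The whitened cross-covariance of the sketched data is $\hat C=R_xCR_y^\top$. Let $\hat\sigma_i$ be its singular values and $\hat U,\hat V$ its top $p$ singular vectors. Set $\bar U=R_xU$ and $\bar V=R_yV$.

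**Lemma 2.** *Suppose that $\eta/\gamma_p$ is below a small absolute constant. With probability $1-O(e^{-\nu})$, Lemma 1(c,d) holds for both views, and:*

*(a) $\|\bar V^\top\bar V-I\|\lesssim\eta$, $\ \|C_\perp R_y^\top\|\lesssim\lambda$, and $\|C_\perp H_y\|\lesssim\lambda\eta\varepsilon$. The same holds with the views exchanged.*

*(b) $\hat\sigma_k\ge(1-O(\eta))\lambda$, $\ \hat\sigma_{p+1}^2\le(1-\gamma_p/2)\lambda^2$, and $\sum_{i>k}\hat\sigma_i^2\lesssim\nu\lambda^2$.*

*(c) $\omega_0:=\max\{\operatorname{dist}(\bar U,\operatorname{range}\hat U),\ \operatorname{dist}(\bar V,\operatorname{range}\hat V)\}\lesssim\eta\varepsilon/\gamma_p$.*

*Proof.* **(i) Sketching one view.** Let $C_{>p}$ be $C$ with its top $p$ singular triples removed. Apply Lemma 1 to the view $Y$ with the light matrix $[V,\ C_\perp^\top/\lambda,\ C_{>p}^\top/\lambda]$, and symmetrically to $X$. This proves (a). It also shows that $[C_\perp R_y^\top,\ C_{>p}R_y^\top]/\lambda$ is light and that
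$$\|C_{>p}R_y^\top\|^2\le\sigma_{p+1}^2+O(\eta)\lambda^2.$$

**(ii) Sketching the other view.** The last light matrix is independent of $S_x$. Condition on $S_y$ and apply Lemma 1 to $X$ with this matrix. Do the same with the views exchanged.

Put $F=R_xC_\perp R_y^\top$. Since $C_\perp^\top U=0$, we have $F^\top\bar U=(C_\perp R_y^\top)^\top H_x$, and similarly for $F\bar V$. Therefore
$$\|F^\top\bar U\|,\ \|F\bar V\|\lesssim\lambda\eta\varepsilon,\qquad\|F\|_F^2\lesssim\nu\lambda^2,\qquad\|R_xC_{>p}R_y^\top\|^2\le\sigma_{p+1}^2+O(\eta)\lambda^2.$$
The matrix $\hat C$ differs from $F$ by rank at most $k$, and from $R_xC_{>p}R_y^\top$ by rank at most $p$. This proves the two upper bounds in (b). The lower bound follows from (a) and
$$\hat C\bar V=\bar U\,\Sigma\bar V^\top\bar V+F\bar V.\tag{7}$$

**(iii) From residuals to distances.** We use the residual argument of Wedin (1972). The matrix $(I-\hat U\hat U^\top)\hat C$ annihilates $\hat V$ and has norm $\hat\sigma_{p+1}\le(1-\gamma_p/4)\lambda$.

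Multiply (7) on the left by $I-\hat U\hat U^\top$. Multiply it on the right by $(\Sigma\bar V^\top\bar V)^{-1}$, whose norm is at most $(1+O(\eta))/\lambda$. Together with the symmetric inequality, this gives
$$\omega_0\le(1-\gamma_p/4)(1+O(\eta))\,\omega_0+O(\eta\varepsilon)\le(1-\gamma_p/8)\,\omega_0+O(\eta\varepsilon).$$
This proves (c). □

### B.2 Lifting and extraction

The next lemma allows Step 1 to be solved inexactly. Put $\eta'=\sqrt{\nu/m'}$, again assumed small.

**Lemma 3.** *On the event of Lemma 2, suppose that Step 1 returns $(\hat\Phi,\hat\Psi)$ with*
$$\omega:=\max\{\operatorname{dist}(\bar U,\operatorname{range}\hat B_x^{1/2}\hat\Phi),\ \operatorname{dist}(\bar V,\operatorname{range}\hat B_y^{1/2}\hat\Psi)\}\le\tfrac12.$$

*(a) If Step 2 follows, the new error is $O((\eta+\eta')\varepsilon+\omega)$ with probability $1-O(e^{-\nu})$.*

*(b) If this is the execution within Step 3 and $\omega\lesssim\varepsilon$, then $\sin\theta\lesssim\min\{\sqrt\kappa,1+d/m\}\,\varepsilon/\gamma$.*

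*Proof.* Let $V'$ be the projection of $\bar V$ onto $\operatorname{range}\hat B_y^{1/2}\hat\Psi$. The columns of
$$R_y^\top V'=V+H_y-R_y^\top(\bar V-V')\tag{8}$$
lie in $\operatorname{range}(C_{yy}^{1/2}S_y^\top\hat\Psi)$.

**(i) Lifting.** By (8) and $C_\perp V=0$,
$$CR_y^\top V'=U\,\Sigma\bar V^\top V'+C_\perp H_y-C_\perp R_y^\top(\bar V-V').$$
Moreover, $\bar V^\top V'\succeq(1-O(\eta)-\omega^2)I\succeq I/2$. Multiply on the right by $(\Sigma\bar V^\top V')^{-1}$, whose norm is at most $2/\lambda$. By Lemma 2(a), the range of $C_{xx}^{-1/2}C_{xy}S_y^\top\hat\Psi$ then contains the columns of a matrix $U+J$ with $\|J\|\lesssim\eta\varepsilon+\omega$.

The new $\mathcal W_x$ thus contains the columns of $L_x'(U+J)$, where $L_x'=K_x'C_{xx}^{1/2}$. The matrix $J$ has $k$ columns and is independent of the fresh sketch. Lemma 1(b), applied to an orthonormal basis of its range, gives
$$\|L_x'(U+J)-\Phi_*\|\lesssim\eta'\varepsilon+\|J\|.$$
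The other view is symmetric, which proves (a).

**(ii) The extraction spaces.** Let $P_x,P_y$ be the orthogonal projectors onto $C_{xx}^{1/2}\mathcal U_x$ and $C_{yy}^{1/2}\mathcal U_y$. Put
$$\tau=\max\{\|(I-P_x)U\|,\ \|(I-P_y)V\|\}.$$
Since the extraction spaces contain $\mathcal W$, we have $\tau\le\sqrt\kappa\,\varepsilon$. By (8), its counterpart for $X$, and Lemma 1(c), we also have $\tau\lesssim(1+d/m)\varepsilon$.

It remains to show that $\sin\theta\le4\tau/\gamma$. This is trivial if $\tau^2>\gamma/12$, where an infeasible restricted problem counts as $\sin\theta=1$. Assume therefore that $\tau^2\le\gamma/12$.

**(iii) The restricted solution.** In whitened coordinates, the output is given by the top $k$ singular triples $(\tilde U,\tilde\Sigma,\tilde V)$ of $P_xCP_y$. We have
$$U^\top P_xCP_yV=(U^\top P_xU)\,\Sigma\,(V^\top P_yV)+U^\top(I-P_x)C_\perp(I-P_y)V.$$
Hence $\tilde\sigma_k\ge(1-3\tau^2)\lambda\ge(1-\gamma/4)\lambda$. Since $\sigma_{k+1}\le(1-\gamma/2)\lambda$, it follows that $\sigma_{k+1}/\tilde\sigma_k\le1-\gamma/4$. Next,
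$$\tilde U=P_xU\,(\Sigma V^\top\tilde V\tilde\Sigma^{-1})+P_xC_\perp\tilde V\tilde\Sigma^{-1},\qquad\|C_\perp\tilde V\|\le\sigma_{k+1}\sin\theta.$$
Thus $\operatorname{dist}(\tilde U,\operatorname{range}P_xU)\le(1-\gamma/4)\sin\theta$, while $\operatorname{dist}(U,\operatorname{range}P_xU)\le\tau$.

The sine of the largest principal angle is a metric on $k$-dimensional subspaces. The triangle inequality in both views gives $\sin\theta\le\tau+(1-\gamma/4)\sin\theta$, as required. □

### B.3 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* In the direct version, $\eta'=\eta$ and $\omega=\omega_0\lesssim\eta\varepsilon/\gamma_p$. For large $c_1$, the hypotheses of Lemmas 2 and 3 hold, and each iteration multiplies $\varepsilon$ by at most $\rho$. Apply Lemma 3(b) at the end, and take a union bound over the iterations. □

*Proof of Theorem 1.* **Case (ii).** Use the direct version with $p=\lceil2\nu\rceil$ and $m=\lceil\sqrt b\rceil$. For large $Q$ we have $m\ge p$, and the messages have size $O(dp+m^2)=O(b)$. By (3), $\rho\lesssim Q^{-1/4}$. Proposition 1 gives the stated round count.

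**Case (i).** Put $\zeta=\nu/\sqrt b=\gamma Q^{-1/2}$. Use the nested version with
$$p=k,\qquad m=\lceil b/\nu\rceil,\qquad m'=\lceil\sqrt b\rceil.$$
Then $\eta\le\zeta$ and $\eta'\le\sqrt\zeta\le Q^{-1/4}$. Lemma 2 applies and gives $\omega_0\lesssim Q^{-1/2}\varepsilon$.

*The inner instance.* The sketched data have total dimension $\hat d\le2(m+k)\lesssim b/\nu$. By Lemmas 1(d) and 2(b), their gap is at least $\gamma/4$. By the same lemmas, their effective dimension is at most $\hat\nu=c_3\nu$ for an absolute constant $c_3\ge1$.

*The inner starting point.* Start the inner run at $(S_x\mathcal W_x,S_y\mathcal W_y)$. To bound its error, write $\bar U=\hat U\Gamma+\Delta$ with $\Gamma=\hat U^\top\bar U$ and $\|\Delta\|\le\omega_0$. The $k\times k$ matrix $\Gamma$ has smallest singular value at least $1-O(\eta)-\omega_0\ge1/2$. The exact inner solution is therefore
$$\hat B_x^{-1/2}\hat U=(\hat B_x^{-1/2}\bar U-\hat B_x^{-1/2}\Delta)\,\Gamma^{-1}.$$
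By Lemma 1(d) and $\hat B_x\succeq I$, its distance from $S_x\mathcal W_x$ is $O(\varepsilon)$. The same holds for the other view.

*The inner run.* Run four iterations of the direct version with block size $\lceil2\hat\nu\rceil$ and sketch size $m'$. This takes $14$ rounds with messages of size $O(\hat d\hat\nu+m'^2)=O(b)$. By (3), its contraction factor is $O(\sqrt\zeta)$. Also $1+\hat d/m'\lesssim1/\zeta$. Proposition 1 bounds the inner angle $\hat\theta$ by
$$\sin\hat\theta\lesssim\frac{1}{\zeta\gamma}\,\zeta^2\,\varepsilon=Q^{-1/2}\varepsilon.$$

*The outer iteration.* We now have $\omega\le\omega_0+2\sin\hat\theta\lesssim Q^{-1/2}\varepsilon$. By Lemma 3(a), each outer iteration multiplies $\varepsilon$ by $O(Q^{-1/4})$, which is at most $Q^{-1/8}$ for large $Q$. It takes $O(1)$ rounds of $O(dk+b)=O(b)$ numbers and fails with probability $O(e^{-\nu})$.

After $t$ iterations, Lemma 3(b) gives $\sin\theta\lesssim\chi Q^{-t/8}/\gamma$. Choose $t$ so that $\sin\theta\le\varsigma/2$, which implies $\tan\theta\le\varsigma$. □

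## C FINITE-PRECISION MESSAGES

**Lemma 4.** *Let $\Upsilon=Mdm\kappa/(\sigma_k\gamma\varsigma)$. The direct version can be run with $O(\log\Upsilon)$ bits per transmitted number, at the cost of an additive $\varsigma/4$ in the bound of Proposition 1.*

*Proof.* Round every transmitted number to a multiple of $\xi=\Upsilon^{-c_4}$. Write $\xi'$ for any quantity bounded by $\Upsilon^{O(1)}\xi$, with exponent independent of $c_4$.

Each transmitted subspace is defined as the range of its rounded spanning matrix, and all parties compute the same orthonormal basis from that matrix. The sketches therefore have exactly the form (2). On the event (4), all messages have norm $\Upsilon^{O(1)}$, which gives the bit bound. Outside this event, oversized messages may be truncated.

**(i) Step 1.** We have $\hat B\succeq I$, and the inverse and inverse square root are Lipschitz on matrices bounded below by $I/2$. So the server obtains $\hat C$ within $\xi'$. This changes the residual in (7) and $\hat\sigma_{p+1}$ by $\xi'$. The proof of Lemma 2(c) then gives $\omega_0\lesssim\eta\varepsilon/\gamma_p+\xi'$ for the singular vectors $\hat U,\hat V$ of the perturbed matrix.

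**(ii) Step 2.** The lift applies a bounded number of linear maps, each of norm $\Upsilon^{O(1)}$ and each evaluated within $\xi'$. The matrix spanning the new $\mathcal W_x$ is thus within $\xi'$ of $L_x'CR_y^\top\hat V$. The proof of Lemma 3(a) combines its columns with a coefficient matrix of norm $O(1/\sigma_k)$. Hence the new error is at most $\rho\varepsilon+\xi'$. Since $\rho\le1/2$, the accumulated additional error is $\xi'$.

**(iii) Step 3.** By the same reasoning applied to (8), the bound on $\tau$ increases by $\xi'$. In orthonormal bases of $\mathcal U_x$ and $\mathcal U_y$, the restricted covariances are bounded below by $I$. The restricted whitened matrix is therefore known within $\xi'$.

When $\tau^2\le\gamma/12$, its $k$-th singular gap is at least $\gamma\sigma_k/4$. Wedin's theorem bounds the sine of the resulting change in its singular subspaces by a constant times the perturbation divided by this gap. That is again $\xi'$. Choosing $c_4$ large completes the proof. □

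## D PROOF OF THE LOWER BOUND

### D.1 Following a chain of Gaussian matrices

Put $t=T+1$, $\ell=\lceil\sqrt\beta\rceil$ and $D=4t\ell$. Let $G_1,\dots,G_t$ be independent $D\times D$ matrices with independent $\mathcal N(0,1/D)$ entries. Client 1 holds those with odd index, and client 2 holds the others. Fix a unit vector $z_0$ and set $z_j=G_jz_{j-1}$, so that $\mathbb E\|z_j\|^2=1$.

**Lemma 5.** *After $T$ rounds of $\beta$-bit replies, every estimate $\hat z$ formed by the server satisfies $\Pr(\|\hat z-z_t\|\le e^{-14t})\le1/2$.*

*Proof.* By averaging, we may fix the protocol's randomness. We may also let both clients see all earlier replies.

Let $h$ denote differential entropy, and put $h_0=\frac D2\log(2\pi e/D)$. We use three standard facts:

- $h(y)\le-\mathbb E\log f(y)$ for every probability density $f$.
- If $y\in\mathbb R^q$ and $\mathbb E\|y\|^2\le s$, then $h(y)\le\frac q2\log(2\pi es/q)$.
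- The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$.

Let $\mathcal F_j$ consist of the first $j$ rounds of replies together with $z_1,\dots,z_j$. Each new item is a function of earlier items and one client's input. By induction, the two inputs are independent given $\mathcal F_j$.

Define $\delta_j\ge0$ by $h(z_j\mid\mathcal F_{j-1})=h_0-D\delta_j$. Then $\delta_1=0$. We show inductively that, for $1\le j\le T$,
$$\delta_{j+1}\le(1+1/t)\,\delta_j+3.\tag{9}$$

**(i) Independent copies.** Write $G=G_{j+1}$. Let $\mathcal G$ be $\mathcal F_{j-1}$ together with the round-$j$ reply of the owner of $G$. Given $\mathcal G$, the matrix $G$ is independent of the pair formed by $z_j$ and the other client's reply. Also, $z_j$ has the same law given $\mathcal G$ as given $\mathcal F_{j-1}$. In particular,
$$h(z_{j+1}\mid\mathcal F_j)=h(Gz_j\mid z_j,\mathcal G).$$
Since $G$ is independent of $z_1,\dots,z_{j-1}$ and the replies total at most $2t\beta$ bits,
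$$h(G\mid\mathcal G)\ge Dh_0-2t\beta\ge Dh_0-D\ell/2.$$

Given $\mathcal G$, draw independent copies $w_1,\dots,w_\ell$ of $z_j$, independently of $G$. Their conditional law has a density because $\delta_j<\infty$, so they are almost surely linearly independent. Let $W=[w_1,\dots,w_\ell]=\Omega\Gamma$ be a QR factorization. Subadditivity and a change of variables give
$$\ell\,h(z_{j+1}\mid\mathcal F_j)\ge h(GW\mid W,\mathcal G)=h(G\Omega\mid W,\mathcal G)+D\,\mathbb E\log|\det\Gamma|.$$

Complete $\Omega$ to an orthogonal matrix $[\Omega,\Omega_\perp]$, and put $q=D-\ell$. Since $\mathbb E\|G\Omega_\perp\|_F^2\le D$,
$$h(G\Omega_\perp\mid W,\mathcal G)\le\tfrac{Dq}2\log(2\pi e/q)\le qh_0+D\ell/2.$$
Hence $h(G\Omega\mid W,\mathcal G)\ge h(G\mid\mathcal G)-qh_0-D\ell/2\ge\ell h_0-D\ell$. It follows that
$$\delta_{j+1}\le1-\frac1\ell\sum_{i=1}^\ell\mathbb E\log|\Gamma_{ii}|.\tag{10}$$

**(ii) The diagonal entries.** Choose, measurably in $w_1,\dots,w_{i-1}$, an orthonormal basis whose first $q$ vectors are orthogonal to them. Let $(y,y')\in\mathbb R^q\times\mathbb R^\ell$ be the coordinates of $w_i$ in this basis. Then $|\Gamma_{ii}|\ge\|y\|$.

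Condition on $\mathcal G$ and $w_1,\dots,w_{i-1}$. Bound the entropy of $y'$ by its second moment. Bound the entropy of $y$ using the density $e^{-\|y\|}/(s_q\|y\|^{q-1})$, where $s_q\le q(2\pi e/q)^{q/2}$ is the area of the unit sphere. This gives
$$h_0-D\delta_j\le(q-1)\,\mathbb E\log\|y\|+1+\log q+\tfrac q2\log\tfrac{2\pi e}q+\tfrac\ell2\log\tfrac{2\pi e}\ell.$$
The last two terms sum to at most $h_0+\frac D2\log2$. For $D\ge4$ we have $1+\log D+\frac D2\log2\le D$. Therefore
$$-\mathbb E\log|\Gamma_{ii}|\le\frac{D}{q-1}(\delta_j+1)\le(1+1/t)(\delta_j+1).$$
Together with (10), this proves (9). Summing the recursion gives $\delta_t\le3t(e-1)\le6t$.

**(iii) Estimation.** Let $r=e^{-14t}$ and $s=\Pr(\|\hat z-z_t\|\le r)$. The estimate $\hat z$ is determined by $\mathcal F_{t-1}$. Apply the first fact with the equal mixture of $\mathcal N(0,I/D)$ and the uniform law on the ball of radius $r$ about $\hat z$. We obtain
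$$h_0-D\delta_t\le\log2+h_0+sD\log r+D/2.$$
Thus $14ts\le6t+1$, and so $s\le1/2$. □

### D.2 Embedding the chain in CCA

*Proof of Theorem 2.* We may assume $t\le\Lambda$, since the claim is immediate otherwise. Put
$$d_0=(t+1)D\le16\Lambda^2\sqrt\beta,\qquad a=\min\{1/28,\ \nu/(99d_0)\}.$$
By Gaussian concentration, all $\|G_j\|\le3$ with probability at least $1-te^{-D/2}>0.86$. We describe the instance on this event. A client whose matrices violate the bound uses zero data.

**(i) The instance.** Divide $\mathbb R^{d_0}$ into blocks $0,\dots,t$. Let $N$ have block $aG_j$ in position $(j,j-1)$ and zeros elsewhere. Split $N=N_1+N_2$ according to ownership. Then $N_1^\top N_2=0$ and $\|N\|,\|N_i\|\le3a$. Client $i$ can form
$$A_i=\frac{7aI+N_i^\top N_i-N_i-N_i^\top}{1-14a}\succeq aI.$$
These matrices satisfy
$$\operatorname{tr}A_i\le16ad_0,\qquad I+A_1+A_2=\frac{(I-N)^\top(I-N)}{1-14a}.$$

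Let $u=(z_0,0,\dots,0)$. On $d_0$ coordinates of $X$ and one coordinate of $Y$, give the two clients the joint Gram matrices
$$\begin{bmatrix}A_1&au\\au^\top&a\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}A_2&0\\0&0\end{bmatrix}.$$
Give client 1 a further $k-1$ separate coordinate pairs, each with the all-ones $2\times2$ Gram matrix. All remaining coordinates are zero. Both Gram matrices are positive semidefinite, so each is realized by $d$ records.

The cross-covariance has rank $k$, so $\gamma=1$. The other hypotheses also hold:
$$\nu_*\le2k+33ad_0\le\nu,\qquad\kappa\le\max\Big\{2,\frac{(1+3a)^2}{1-14a}\Big\}\le3,\qquad\sigma_k=a\sqrt{\frac{1-14a}{1+a}}\ge\frac1{66d_x}.$$

**(ii) Reading off the chain.** Since $N^\top u=0$, the range of $\Phi_*$ is spanned by the $k-1$ added coordinate vectors and
$$\phi=(I-N)^{-1}u=(z_0,\,az_1,\,\dots,\,a^tz_t),\qquad\|\phi\|\le\frac1{1-3a}\le1.12.$$
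Let $P$ and $\tilde P$ be the Euclidean projectors onto $\operatorname{range}\Phi_*$ and the range of the output $\Phi$. Because $I\preceq C_{xx}\preceq3I$, the bound $\sin\theta\le\varsigma$ implies $\|P-\tilde P\|\le\sqrt3\,\varsigma$. We also have $Pu=\phi/\|\phi\|^2$ and $u^\top Pu\ge0.79$. Hence
$$\left\|\frac{\tilde Pu}{u^\top\tilde Pu}-\phi\right\|\le\frac{(1+\|\phi\|)\sqrt3\,\varsigma}{0.79-\sqrt3\,\varsigma}\le5\varsigma.$$

From the last block, the server estimates $z_t$ within $5\varsigma a^{-t}$ with probability at least $\frac23\cdot0.86>\frac12$. Lemma 5 then forces $5\varsigma a^{-t}>e^{-14t}$, so
$$t\,\big(14+\log(1/a)\big)>\log\frac1{5\varsigma}\ge\frac\Lambda2.$$
Since $1/a\le28+1584\Lambda^2\sqrt\beta/\nu$, the theorem follows. □

*Proof of Corollary 2.* For the lower bound, give data to only two clients. The assumptions ensure the dimension conditions of Theorem 2, and its instances belong to the stated class. Moreover, $\log(2+\Lambda^2\sqrt\beta/\nu)\lesssim\log(\beta/\nu^2)$. At least one round is necessary, so $T\ge(T+1)/2$, and the lower bound follows.

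For the upper bound, use the direct version with $p=k$, with $\nu\Lambda$ in place of $\nu$, and with $m=\lfloor c_5\sqrt{\beta/\Lambda}\rfloor$. By Lemma 4, each message has $O((dk+m^2)\Lambda)$ bits. This is at most $\beta$ if $c_5$ is small and $c_2$ is large. The contraction factor satisfies
$$\rho\lesssim\gamma^{-1}(\nu^2\Lambda^3/\beta)^{1/4}\le\gamma^{-1}(\nu^2/\beta)^{1/8}\le(\nu^2/\beta)^{1/16}.$$
Since $\beta\le\varsigma^{-2}$, Proposition 1 gives accuracy $\varsigma$ in $O(\Lambda/\log(\beta/\nu^2))$ rounds. The failure probability is $O(\Lambda e^{-\Lambda})\le1/3$. □
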